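# Widespread hidden variables as experiments in sparse linear causal models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear structural equation models of bounded degree in which a few hidden variables each act on many, but not all, of the $p$ observed variables. The usual practice is to remove their effect and then estimate a Markov equivalence class. We show that the removed part carries causal information that unconfounded data would lack.

Consider first a faithful Gaussian acyclic model whose hidden variables have generic loadings and large, sufficiently distinct sets of children. The sparsest representations of its covariance matrix give exactly the equivalence class obtained by intervening once on the children of each hidden variable.

We then drop faithfulness, and allow stable feedback and arbitrarily dependent errors of bounded sub-Gaussian norm. Suppose that the loadings are independent, symmetric, identically distributed up to scale, and non-zero with probability $\zeta$, with a bounded, compactly supported density. If the edge weights are bounded away from zero, then $(1+\alpha)\log p/\log\{1/(1-\zeta+\zeta^2)\}$ hidden variables and $O(\log p)$ samples suffice to recover the whole directed graph in polynomial time, for any fixed $\alpha>0$. No smaller leading constant works for all edge weights. A slower estimator handles non-random zero patterns under separation and decay conditions.

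## 1 Introduction

Learning a causal graph from observational data faces two standard obstacles. Hidden variables create dependence that is not causal. Even without them, a Gaussian distribution determines a directed acyclic graph (DAG) only up to Markov equivalence.

Frot, Nandy and Maathuis [10] addressed the first obstacle when the DAG is sparse and a few hidden variables have widespread effects, as is common in gene expression data. They split the precision matrix into a sparse part and a low-rank part [8], and learn the Markov equivalence class from the sparse part. Their target is what could have been learned had there been no confounding.

We show that confounded data can determine more than this. Suppose that $X_1\to X_2$ is an isolated edge of weight $\beta$, and that a hidden variable $H_1$ acts directly on $X_1$ but not on $X_2$. The ratio of its total effects on $X_2$ and $X_1$ is then $\beta$, however the errors of $X_1$ and $X_2$ are correlated. In other words, $H_1$ is an instrument. In the main simulation design of [10], each hidden variable acts on a random 70% of the observed ones, so such configurations are frequent.

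The difficulty is that the instruments are not observed. The low-rank part reveals their total effects only up to an unknown linear mixing. We do not know which variables they act on directly, and we do not know the graph. We overcome this in two settings, both with bounded degree.

First, for faithful Gaussian DAG models with independent errors, we characterise the sparsest representations of the observed law (Theorem 4.1). With generic loadings and a counting condition on the sets of children, each hidden variable is worth exactly one experiment.

Second, we show that the low-rank part can determine the graph on its own. This permits stable feedback, unfaithful weights, and further confounding of bounded spectral norm, even between every pair of variables. For independent symmetric loadings of a common shape, we find the sharp threshold, of order $\log p$, on the number of hidden variables needed (Theorems 4.3 and 4.5). Just above it, a polynomial-time estimator recovers all edges and directions from $O(\log p)$ samples, provided the weights are bounded away from zero. It also estimates every total causal effect. Theorem 4.4 gives the same accuracy for non-random, well-separated zero patterns, when effects decay along paths.

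For comparison, [10] requires more samples than variables, independent errors and strong faithfulness, and returns a set of possible values for each effect. Our assumptions are stronger in other respects: the degree is bounded, the loadings have zeros, and in the second setting the hidden variables are strong and at least logarithmically many.

## 2 Preliminaries

### 2.1 Graphical Models Terminology

A directed graph has *degree at most $d$* if each node is adjacent to at most $d$ others. The *family* $\mathrm{fa}(j)$ consists of $j$ and its parents. Distinct nodes are *close* if their families intersect. With degree at most $d$, a family has at most $d+1$ members and a node belongs to at most $d+1$ families.

Two DAGs are Markov equivalent if and only if they have the same skeleton and v-structures [24]. A law is *faithful* to a DAG $G$ if its conditional independences are exactly the d-separations of $G$. If such a law is also Markov to $G'$, then $G'$ has at least as many edges as $G$, with equality only if the two are Markov equivalent [16].

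A set of nodes *cuts* an edge if it contains exactly one of its ends. For $\mathcal S=(S_1,\dots,S_h)$, let $[G]_{\mathcal S}$ consist of the DAGs that are Markov equivalent to $G$ and agree with it on the direction of every edge cut by some $S_k$. This is the interventional equivalence class for observational data together with experiments on the targets $S_1,\dots,S_h$ [12].

### 2.2 Background on Probabilistic Tools

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_0$ for the number of non-zero entries, and $\sigma_k$ for the $k$th largest singular value. The $j$th row of $A$ is $A_j$, and $A_J$ consists of the rows in $J$.

A random vector $\xi\in\mathbb R^q$ is *$M$-sub-Gaussian* if $\mathbb E e^{u\cdot\xi}\le e^{M|u|^2/2}$ for all $u$. Its coordinates may be dependent. We use the following facts, with constants depending only on $M$.

**(F1)** [25] We have $|\xi|\le C\sqrt{q+t}$ with probability at least $1-e^{-t}$. A matrix whose $n$ columns are independent copies of $\xi$ has norm at most $C(\sqrt q+\sqrt n)$ with probability at least $1-2e^{-cn}$. If also $\mathrm{cov}(\xi)\succeq I/M$ and $n\ge Cq$, its $q$th singular value is at least $c\sqrt n$ with probability at least $1-2e^{-cn}$.

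**(F2)** [20] If $\xi_1,\dots,\xi_q$ are independent with densities bounded by $M$, and $|u|=1$, then $\sum_i u_i\xi_i$ has a density bounded by $\sqrt2M$.

We also use the Efron–Stein and bounded differences inequalities [7], and Schur's bound $\|A\circ A'\|\le\|A\|\|A'\|$ for entrywise products.

## 3 Problem Statement and Suggested Work

### 3.1 Setup and Notations

The observed vector $X\in\mathbb R^p$ and the hidden vector $H\in\mathbb R^h$ satisfy
$$X=BX+\Gamma H+\epsilon,$$
where $B$ has zero diagonal and $H,\epsilon$ are centred and independent. The graph $G$ has an edge $i\to j$ when $B_{ji}\ne0$. The entries of $\Gamma$ are the *loadings*, and $S_k=\{j:\Gamma_{jk}\neq0\}$ is the set of children of $H_k$. Put
$$W=I-B,\qquad T=W^{-1},\qquad \Lambda=T\Gamma .$$
Thus $T$ contains the total effects of shifting the observed variables, and $\Lambda$ those of the hidden variables. The columns of $\Gamma$ and $\Lambda$ are $\gamma_k$ and $\lambda_k$.

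**(Setting 1)** The graph is a DAG, $H\sim N(0,\Phi)$ with $\Phi\succ0$, and $\epsilon\sim N(0,D)$ with $D$ positive and diagonal. The covariance $\Sigma$ of $X$ satisfies
$$\Sigma=K^{-1}+\Lambda\Phi\Lambda^{\top},\qquad \Sigma^{-1}=K-L,$$
where $K=W^{\top}D^{-1}W$ and $L=K\Lambda(\Phi^{-1}+\Lambda^{\top}K\Lambda)^{-1}\Lambda^{\top}K$.

A *representation* of $\Sigma$ is any model $(B',D',\Gamma',\Phi')$ of this form with covariance $\Sigma$, degree at most $d$, and at most $h$ hidden variables. It is *sparsest* if it minimises $\|B'\|_0+\|\Gamma'\|_0$.

**(Setting 2)** The graph may have cycles, and the coordinates of $\epsilon$ may be dependent. The matrix $\Gamma$ is drawn once. Given $\Gamma$, we observe $n$ independent copies of $X$, which form the columns of $\mathbf X\in\mathbb R^{p\times n}$. Our rates are expressed through
$$r=n^{-1/2}+p^{-1/4},\qquad \rho=\sqrt h\,r .$$

For $\zeta\in(0,1)$, the two settings have the thresholds
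$$h_1=\frac{\log p}{\log(1/q_1)},\quad q_1=1-2\zeta(1-\zeta),\qquad\qquad h_2=\frac{\log p}{\log(1/q_2)},\quad q_2=1-\zeta(1-\zeta).$$

### 3.2 Suggested Estimators

Our estimators for Setting 2 have two stages. The first estimates $\Lambda$ up to the order and scale of its columns. The second looks for sparse vectors $w$ such that $w^\top\Lambda$ has many zeros. Each row of $W$ is such a vector, since $W\Lambda=\Gamma$.

To *thin* a finite set of vectors is to keep a maximal subset whose lines make pairwise angles of at least $\varphi$, a small constant. The first stage has two versions.

**Algorithm 1** (estimating $\Lambda$ for random zero patterns; the parameter is an even integer $m\ge4$).

1. Take $h$ to be the number of singular values of $\mathbf X$ above $\sqrt{rpn}$. Let $V\in\mathbb R^{n\times h}$ contain the corresponding right singular vectors, and set $Y=\mathbf XV/\sqrt n$.
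2. Set $\tilde Y=Y(Y^\top Y/p)^{-1/2}$. For unit $u\in\mathbb R^h$, define
$$\psi(u)=\frac1p\sum_j(\tilde Y_j\cdot u)^{m-1}\tilde Y_j,\qquad F(u)=u\cdot\psi(u).$$
Let $\hat a$ be the average of $F$ over the unit sphere, which is a known multiple of $\sum_j|\tilde Y_j|^m$.
3. In a $(1000m)^{-1}$-net of the sphere, keep the points at which $|F(u)-\hat a|$ is at least $0.995$ times its maximum over the net.
4. To each kept point, apply $u\mapsto(\psi(u)-\hat au)/|\psi(u)-\hat au|$ a total of $\lceil\log_2p\rceil$ times. Thin the results. The vectors $\tilde Yu$ are the columns of $\hat\Lambda$.

**Algorithm 2** (estimating $\Lambda$ for fixed zero patterns; the parameters are $\eta_0,\kappa_0$).

1. Compute $h$ and $Y$ as above.
2. For each $v$ in an $(r/\sqrt h)$-net of the unit sphere, set $J(v)=\{j:|Y_j\cdot v|\le\eta_0\}$. Keep $v$ if $\sigma_{h-1}(Y_{J(v)})\ge\kappa_0\sqrt p$.
3. Thin the kept points. The vectors $Yv$ are the columns of $\hat\Lambda$.

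**Algorithm 3** (estimating $B$ from $\hat\Lambda$; the parameters are $\eta,\kappa,\delta$).

1. A *candidate* is a vector $w\in p^{-2}\mathbb Z^p$ with $\|w\|_0\le d+1$ and $\max_i|w_i|=1$. Set $Z(w)=\{k:|w\cdot\hat\lambda_k|\le\eta\}$.
2. For candidates $w,w'$, write $w\rightsquigarrow w'$ if $|w\cdot w'|\ge\kappa$ and $|Z(w)\setminus Z(w')|\le\delta h/3$.
3. Accept $w$ if every $w'$ with $w\rightsquigarrow w'$ satisfies both $w'\rightsquigarrow w$ and $\|w'\|_0\ge\|w\|_0$. Thin the accepted candidates.
4. Arrange them as the rows of a matrix so as to maximise the absolute product of its diagonal entries. Divide each row by its diagonal entry, and call the result $I-\hat B$.

If a step is undefined, the procedure reports failure.

### 3.3 Previous Work

One line of work removes widespread confounding and learns the graph from what remains. Besides [10], it includes the spectral estimator of Shah et al. [21], which allows $p\gg n$, the score of Bellot and van der Schaar [6], and the nonlinear method of Agrawal et al. [1]. Yu and Honorio [26] recover directed edges through a sparse plus low-rank decomposition, with a sample size at least of order $hp$. Our estimators use only the part that this approach removes.

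A second line concerns identification. Barber et al. [5] identify effects in the presence of latent factors when the graph is known. Dong et al. [9] recover equivalence classes that include hidden nodes, under conditions that exclude triangles through those nodes. Here every edge between two children of a hidden variable forms such a triangle. Sparsest representations of confounded Gaussian models are also studied in [3].

Several ingredients come from elsewhere.

- Fixing a factor rotation through zero loadings is classical [17]. The sparsest-basis argument appears in [2, 23].
- Rotating principal components by means of non-Gaussian loadings is analysed in [18]. The iteration in Algorithm 1 is a form of FastICA [14].
- Estimated factors serve as instruments in [4], and valid instruments are selected by their agreement in [11].
- The link between separating sets of targets and experimental design is developed in [13].
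- The last step of Algorithm 3 follows LiNGAM [22] and, for cycles, backShift [19].

Closest to our second stage, Misiakos, Wendler and Püschel [15] learn a DAG from observed vectors of the form $T\gamma$ with $\gamma$ sparse. In our problem those vectors are unobserved and mixed by an unknown matrix, and most entries of $\gamma$ may be non-zero. We also determine how many of them are needed.

## 4 Theoretical Results

The assumptions are listed after the statements, and the proofs are in Appendix A. The quantities $d$, $M\ge2$, $\nu$ and $\alpha\in(0,1)$ are fixed. *With high probability* means with probability tending to one as $p\to\infty$, uniformly over the models considered.

**Theorem 4.1.** *In Setting 1, let $G$ have degree at most $d$, let $N(0,K^{-1})$ be faithful to $G$, and assume (A0). For Lebesgue-almost every value of the non-zero loadings, and every $\Phi$:*

1. *every sparsest representation of $\Sigma$ has $h$ hidden variables, whose sets of children are $S_1,\dots,S_h$ up to order;*
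2. *the DAGs of the sparsest representations are exactly the members of $[G]_{\mathcal S}$.*

**Corollary 4.2.** *Replace (A0) by (A3) and $1\le h=o(p)$. Then the conclusions of Theorem 4.1 hold with high probability, and each edge is cut with probability $1-q_1^h$. If $h\ge(1+\alpha)h_1$, then with high probability every sparsest representation has $B'=B$.*

**Theorem 4.3.** *In Setting 2, assume (A1)–(A3). There are constants $c,C>0$, depending only on $d,M,\nu,\alpha$, with the following property. Suppose that*
$$(1+\alpha)h_2\le h\le p^{c},\qquad \rho\le c,\qquad \min_{B_{ji}\neq0}|B_{ji}|\ge C\rho .$$
*Then, for suitable tuning parameters, Algorithms 1 and 3 return with high probability a matrix $\hat B$ whose graph is $G$, and*
$$\|\hat B-B\|+\|(I-\hat B)^{-1}-T\|\le C\rho .$$
*The running time is $e^{O(h)}\mathrm{poly}(n,p)$.*

**Theorem 4.4.** *In Setting 2, assume (A1), (A2), (A3′) and $M^{-1}\log p\le h\le p^{1/8}$. Under the conditions on $\rho$ and on the edge weights in Theorem 4.3, its conclusion holds for Algorithms 2 and 3. The constants depend only on $d,M$, and the running time is $p^{O(h)}\mathrm{poly}(n)$.*

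**Theorem 4.5.** *For every $\nu$ as in (A3) and every $\alpha\in(0,1)$, there is $\beta\in(0,1/2)$ with the following property. Consider Gaussian models whose graph is a DAG of degree at most one, whose edges all have weight $\beta$, and which satisfy (A1)–(A3) with $M\ge4$. Suppose that either*

1. *the errors are independent and $h\le(1-\alpha)h_1$; or*
2. *the errors may be dependent and $h\le(1-\alpha)h_2$.*

*Then, for every procedure given the exact law of $X$, the worst-case probability of recovering $G$ tends to zero.*

The assumptions are as follows.

**(A0)** (Large and distinct sets of children) Each $|S_k|\ge(4d^2+3)h$. For each $k$ and each non-empty set $I$ of other hidden variables, $\big|\bigcup_{l\in I}S_l\setminus S_k\big|>|I|$.

**(A1)** (Sparsity and stability) The degree is at most $d$, all $|B_{ji}|\le M$, and $\|T\|\le M$. The product of the absolute weights around a directed cycle of length $\ell$ is at most $(1-1/M)^\ell$.

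**(A2)** (Noise) The vectors $H$ and $\epsilon$ are $M$-sub-Gaussian, $\mathrm{cov}(H)\succeq I/M$, and $H,\epsilon,\Gamma$ are independent.

**(A3)** (Random zero pattern) We have $\Gamma_{jk}=s_jU_{jk}$, with unknown fixed scales $s_j\in[1/M,M]$. The $U_{jk}$ are independent with law $\nu$. This law puts mass $1-\zeta\in(0,1)$ at zero, and otherwise follows an even density $f\le M$ on $[-1,1]$.

**(A3′)** (Fixed zero pattern) The sets $S_k$ are fixed. The non-zero loadings are independent, lie in $[-M,M]$, and have densities bounded by $M$. Moreover:

- (i) for each ordered pair $(i,j)$ of close nodes, at least $h/M$ hidden variables point to $i$ but not to $j$;
- (ii) for $k\ne l$, at least $p/M$ children of $H_l$ are not descendants of $H_k$;
- (iii) for all $t\ge0$, the row and column sums of $\mathrm{abs}(B)^t$ are at most $M(1-1/M)^t$, where $\mathrm{abs}$ acts entrywise.

Assumption (A3) is the loading design of [10], with the children chosen by independent coin flips. For $\zeta=0.7$ and large $p$, Corollary 4.2 leaves a given edge unoriented with probability at most about $6.6\%$ when $h=5$, and $0.4\%$ when $h=10$. For this $\zeta$, the thresholds are $h_1\approx1.84\log p$ and $h_2\approx4.24\log p$.

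The thresholds differ for a simple reason. With independent errors, an edge $i\to j$ is oriented by any hidden variable that points to exactly one of its ends. With dependent errors, we need one that points to $i$ and not to $j$.

The edge weights affect the sample size in Theorem 4.3, but not the number of hidden variables. For any fixed lower bound on the weights, $h=\lceil(1+\alpha)h_2\rceil$ and $n=O(\log p)$ suffice, and the running time is polynomial. By Theorem 4.5, $h_2$ is the smallest threshold with this property.

The tuning parameters $m,\varphi,\kappa,\kappa_0,\delta,\eta/\rho$ and $\eta_0/r$ depend only on the fixed quantities.

Finally, (A3′) requires neither symmetry, nor centring, nor a common law. It covers a small random perturbation of any bounded loading matrix with a suitable zero pattern. The identification therefore does not rest on exchangeability of the loadings.

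## 5 Discussion

A hidden variable that acts on many observed variables can be reconstructed from them. If it also misses many of them, it supplies exclusion restrictions. Together these facts take structure learning beyond Markov equivalence and, with logarithmically many hidden variables, remove the need for independent errors.

The results have limits. Theorem 4.1 concerns the population covariance only. The models are linear, the zeros in $\Gamma$ are exact, and the widespread hidden variables are independent of the errors. Our algorithms search exhaustively over nets and have large constants, and we have not tested them on data. Finding practical versions is the natural next step.

## Appendix A: Proofs

### A.1 Proofs of Theorem 4.1 and Corollary 4.2

Write $S_I=\bigcup_{k\in I}S_k$.

**Lemma A.1.** *Fix an invertible $p\times p$ matrix $Q$. For almost every $\Gamma$ with the given zero pattern, every non-zero $x\in\mathbb R^h$, with support $I$, satisfies*
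$$\|Q\Gamma x\|_0\ge|S_I|-|I|+1 .$$

*Proof.* Fix $I$ and a set $J$ of at least $p-|S_I|+|I|$ rows. These rows of $Q$ are independent, so their restriction to the columns $S_I$ has rank at least $|I|$. For fixed $x$ with support $I$, the map $\Gamma\mapsto\Gamma x$ is onto $\mathbb R^{S_I}$. Hence $(Q\Gamma x)_J=0$ confines $\Gamma$ to a subspace of codimension at least $|I|$.

Up to scale, $x$ has $|I|-1$ parameters. The union of these subspaces is therefore a semialgebraic set of positive codimension, and is null. There are finitely many pairs $(I,J)$. ∎

*Proof of Theorem 4.1.* An ordering of the variables determines, by successive regressions, a unique factorisation $K=W'^{\top}D'^{-1}W'$ in which $W'$ is unit triangular in that order. There are thus finitely many such $W'$, and they do not depend on $\Gamma$.

Take $\Gamma$ for which Lemma A.1 holds with $Q=W^\top D^{-1}$ and with every $Q=W'T$. We also require, for these $Q$, that $(Q\gamma_k)_j=0$ only if $Q_j$ vanishes on $S_k$. This excludes a null set. Consider any representation, marked by primes.

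*Step 1: $K'=K$ and $L'=L$.* The matrix $K-K'=L-L'$ has rank at most $2h$ and at most $2d^2+1$ non-zero entries per row. At most $2h$ rows span its row space. So all its columns vanish outside a set $J$ with $|J|\le(4d^2+2)h$.

Since $K\Lambda=W^\top D^{-1}\Gamma$, Lemma A.1 and (A0) give $\|K\Lambda x\|_0>|J|$ for all $x\neq0$. Hence $K\Lambda$ has $h$ independent rows outside $J$, indexed by $N$, say. The block $L_{NN}$ is invertible, and $L$ and $L'$ have the same columns in $N$. Both are symmetric of rank at most $h$, so both equal $L_{\cdot N}L_{NN}^{-1}L_{N\cdot}$.

It follows that $\Lambda'\Phi'\Lambda'^\top=\Lambda\Phi\Lambda^\top$, which has rank $h$. Thus $\Lambda'=\Lambda R$ for an invertible $R$, and
$$\Gamma'=Q\Gamma R,\qquad Q=W'T .$$

*Step 2: counting edges.* By faithfulness, $\|B'\|_0\ge\|B\|_0$, with equality only if $G'$ is Markov equivalent to $G$.

As $\det R\neq0$, we can reorder the columns of $R$ so that its diagonal has no zeros. Lemma A.1 and (A0) then show that the $k$th column of $\Gamma'$ has at least $|S_k|$ non-zero entries. It has strictly more unless the $k$th column of $R$ is supported on $\{k\}$. So $\|\Gamma'\|_0\ge\|\Gamma\|_0$, and the true model is sparsest.

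Consequently, in every sparsest representation, $G'$ is Markov equivalent to $G$, the matrix $R$ is diagonal, and the support $S'_k$ of $Q\gamma_k$ has size $|S_k|$.

*Step 3: cut edges keep their direction.* Take a sparsest representation and fix $k$. Put $\xi=T\epsilon$ and $\epsilon'=W'\xi=Q\epsilon$. The coordinates of $\epsilon$, and those of $\epsilon'$, are orthogonal bases of the span of $\xi_1,\dots,\xi_p$ in $L^2$.

For $j\notin S'_k$, the row $Q_j$ vanishes on $S_k$. Hence $\epsilon'_j$ lies in $E=\mathrm{span}(\epsilon_i:i\notin S_k)$. By dimension, these $\epsilon'_j$ span $E$, and the others span $E^\perp$. Let $\Omega$ be the reflection equal to $1$ on $E$ and $-1$ on $E^\perp$. Every $\epsilon_i$ and every $\epsilon'_j$ is an eigenvector of $\Omega$.

Fix topological orders of $G$ and $G'$. Given nodes $i,j$, let $A$ consist of the nodes strictly before $i$ in the first order or strictly before $j$ in the second. The span of $\xi_A$ is spanned by coordinates of $\epsilon$ and $\epsilon'$, so projection onto it commutes with $\Omega$.

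If $i\notin A$, the residual of $\xi_i$ given $\xi_A$ is non-zero and equals the residual of $\epsilon_i$. It is therefore an eigenvector with the same sign as $\epsilon_i$. Likewise, if $j\notin A$, the residual of $\xi_j$ is an eigenvector with the same sign as $\epsilon'_j$.

Taking $i=j$ gives $S'_k=S_k$. Now suppose that $i\to j$ in $G$, that $j\to i$ in $G'$, and that $S_k$ cuts this edge. Neither node is in $A$, and their residuals have opposite signs. The residuals are thus orthogonal, so $\xi_i$ and $\xi_j$ are independent given $\xi_A$. This contradicts faithfulness. Hence $G'\in[G]_{\mathcal S}$.

*Step 4: the converse.* Let $G'\in[G]_{\mathcal S}$. Add to both graphs source nodes $H_k$ with children $S_k$. The enlarged graphs have the same skeleton and v-structures. The joint Gaussian law of $(X,H)$ obtained with $\Phi=I$ therefore also factorises over the enlarged $G'$.

This gives parameters supported on $G'$ and $\mathcal S$ with the same $K$ and $\Lambda$, and hence the same $\Sigma$ for any $\Phi$. By Step 2, none of their coefficients vanishes, and the representation is sparsest. ∎

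*Proof of Corollary 4.2.* By Chernoff's bound, with high probability every $S_k$ and every $S_l\setminus S_k$, $l\neq k$, has at least $\zeta(1-\zeta)p/2$ elements. This implies (A0), as $h=o(p)$. Given the zero pattern, the non-zero loadings have a joint density, so Theorem 4.1 applies.

Each $S_k$ cuts a given edge independently with probability $2\zeta(1-\zeta)$. If $h\ge(1+\alpha)h_1$, some edge is uncut with probability at most $dp\,q_1^h\le dp^{-\alpha}$. Finally, $G$ and $K$ determine $B$. ∎

### A.2 The principal components

In A.2–A.5, the constants $c,C$ may change from line to line, $p$ is large, and $\rho$ is below a sufficiently small constant. Under either Theorem 4.3 or Theorem 4.4, $h\ge c\log p$. Consequently $n/h$ is large and $r\to0$.

**Lemma A.2.** *Assume (A1) and (A2), and condition on a $\Gamma$ with $\sigma_h(\Lambda)\ge c\sqrt p$. With high probability, Step 1 of Algorithm 1 finds $h$, and $Y=\Lambda R+\Delta$ with*
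$$\|R\|+\|R^{-1}\|\le C,\qquad\|\Delta\|\le Cr\sqrt p,\qquad\max_j|\Delta_j|\le C\rho .$$

*Proof.* Write $\mathbf X=\Lambda\mathbf H+\mathbf E$, where the columns of $\mathbf E$ are copies of $T\epsilon$. Let $\Pi$ be the projector onto the row space of $\mathbf H$.

By (F1), the singular values of $\mathbf H$ lie between $c\sqrt n$ and $C\sqrt n$, and $\|\mathbf E\|\le Cr\sqrt{pn}$. Each row of $\mathbf E$ has independent sub-Gaussian entries and is independent of $\Pi$. So (F1) and a union bound also give $|\mathbf E_j|\le C\sqrt n$ and $|\mathbf E_j\Pi|\le C\sqrt h$ for all $j$.

Hence $\sigma_h(\mathbf X)\ge c\sqrt{pn}$ and $\sigma_{h+1}(\mathbf X)\le Cr\sqrt{pn}$, so $h$ is found. Since $\mathbf X(I-\Pi)=\mathbf E(I-\Pi)$,
$$\|(I-\Pi)V\|\le\|\mathbf E\|/\sigma_h(\mathbf X)\le Cr .$$
Set $R=\mathbf HV/\sqrt n$ and $\Delta=\mathbf EV/\sqrt n$. The first two bounds follow. For the third,
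$$|\Delta_j|\le\big(|\mathbf E_j\Pi|+Cr|\mathbf E_j|\big)/\sqrt n\le C\rho. \qquad ∎$$

We call $\hat\Lambda$ *accurate* if it has $h$ columns and, after reordering them,
$$\max_{j,k}|\hat\Lambda_{jk}-c_k\Lambda_{jk}|\le C\rho\quad\text{for some numbers } c_k \text{ with } C^{-1}\le|c_k|\le C .$$

### A.3 Unmixing for random zero patterns

The law $\nu$ is not Gaussian, and a Gaussian law is determined by its moments. So $\nu$ has a first non-zero cumulant of some order $m>2$. By symmetry, $m$ is even.

**Lemma A.3.** *Assume (A1)–(A3) and $h\le p^{1/(8m)}$. With this $m$, Algorithm 1 is accurate with high probability.*

*Proof. Step 1: moments of the rows.* Each $\Lambda_j$ is $C$-sub-Gaussian, so $\max_j|\Lambda_j|\le C\sqrt h$ with high probability. Let $\chi_2,\chi_m$ be the cumulants of $\nu$ of orders $2$ and $m$, and put $\tau_j^2=\chi_2\sum_i(T_{ji}s_i)^2$. The cumulants in between vanish, so $\mathbb E(\Lambda_j\cdot u)^2=\tau_j^2|u|^2$ and
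$$\mathbb E(\Lambda_j\cdot u)^m=(m-1)!!\,\tau_j^m|u|^m+\chi_m\sum_i(T_{ji}s_i)^m\sum_ku_k^m. \tag{1}$$
The sum $\sum_iT_{ji}W_{ij}=1$ has at most $d+1$ non-zero terms, so some $|T_{ji}|\ge c$. Hence $\tau_j$ and $\sum_i(T_{ji}s_i)^m$ lie between positive constants.

*Step 2: concentration.* Let $P$ be a monomial of degree at most $2m$. Resampling $\Gamma_{ik}$ changes it by some $z$ with $|z|\le2M$. This changes $p^{-1}\sum_jP(\Lambda_j)$ by
$$\frac1p\sum_{t=1}^{2m}\frac{z^t}{t!}\sum_j(T_{ji})^t\,\partial_k^tP(\Lambda_j).$$
The entrywise $t$th power of $T$ has norm at most $M^t$. So the squared changes, summed over $i$, have expectation at most $C/p$. At most $2m$ values of $k$ matter, and the Efron–Stein inequality bounds the variance by $C/p$.

Sum this bound over entries and use Markov's inequality. With probability $1-O(h^{2m}p^{-1/2})$, every tensor $p^{-1}\sum_j\Lambda_j^{\otimes q}$, $q\le2m$, is within $p^{-1/4}$ of its mean in Frobenius norm.

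*Step 3: whitening.* Put $\tau^2=p^{-1}\sum_j\tau_j^2$. Then $\Lambda^\top\Lambda/p=\tau^2I+O(r)$, so Lemma A.2 applies. The matrix $Y^\top Y/p$ has eigenvalues between positive constants. Hence $\tilde Y=\Lambda\tilde R+\tilde\Delta$, with the same bounds as in that lemma.

From $\tilde Y^\top\tilde Y/p=I$ we obtain $\tau^2\tilde R^\top\tilde R=I+O(r)$. Thus $\tau\tilde R$ is within $O(r)$ of an orthogonal matrix. After an orthogonal change of coordinates in $\mathbb R^h$,
$$\tilde Y=\Lambda/\tau+\Delta',\qquad\|\Delta'\|\le Cr\sqrt p,\qquad\max_j|\Delta'_j|\le C\rho\le1. \tag{2}$$

For unit $u,v$, replacing $\tilde Y_j$ by $\Lambda_j/\tau$ changes $(\tilde Y_j\cdot u)^{m-1}(\tilde Y_j\cdot v)$ by at most
$$C\big(|\Delta'_j\cdot u|+|\Delta'_j\cdot v|\big)\big(1+|\Lambda_j\cdot u|+|\Lambda_j\cdot v|\big)^{m-1}.$$
The average of this over $j$ is $O(r)$, by Cauchy–Schwarz and Step 2 with $q=2m-2$. Differentiating (1) and using Step 2 with $q=m$, we get, uniformly on the sphere,
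$$\psi(u)=au+b\,(u_1^{m-1},\dots,u_h^{m-1})+O(r),\qquad c\le|b|\le C, \tag{3}$$
with the error measured in Euclidean norm.

*Step 4: finding the axes.* The spherical average of $\sum_ku_k^m$ is at most $3/h$. Therefore $\hat a=a+o(1)$ and $F(u)-\hat a=b\sum_ku_k^m+o(1)$.

Near each coordinate vector $e_k$ there is a net point with $\sum_lu_l^m\ge0.999$, and it is kept. Conversely, every kept point has $\sum_lu_l^m\ge0.99$, and so $u_k^2\ge0.99$ for some $k$.

Let $u_{-k}$ omit the $k$th coordinate, and set $t=|u_{-k}|/|u_k|\le1/8$. By (3), one iteration replaces $t$ by at most
$$2t^{m-1}+o(1)\,t+Cr\le t/2+Cr .$$
The final point is thus within $Cr$ of $\pm e_k$. Thinning leaves one point for each $k$. Accuracy follows from (2) and $|\Lambda_j|\le C\sqrt h$. ∎

### A.4 Unmixing for fixed zero patterns

**Lemma A.4.** *Under the assumptions of Theorem 4.4, Algorithm 2 is accurate with high probability, for a small constant $\kappa_0$ and a large constant $\eta_0/r$.*

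*Proof. Step 1: consequences of decay.* By (A3′)(iii), the rows and columns of $T=\sum_tB^t$ have bounded absolute sums. In particular, $|\Lambda_{jl}|\le C$.

Also $T_{jj}=1/(1-g_j)$, where $g_j$ is the total weight of the walks from $j$ that return to $j$ only at their end. Convergence of $\sum_t\mathrm{abs}(B)^t$ forces $|g_j|<1$, so $T_{jj}>1/2$.

Put $\omega_{jl}^2=\sum_{i\in S_l}T_{ji}^2$. Separating the nodes that reach $j$ in fewer than $t$ steps gives
$$|\Lambda_{jl}|\le M(d+1)^t\omega_{jl}+M^3(1-1/M)^t .$$
Let $\mu\le1/(10M)$ be a small constant, chosen below. There is then a constant $\mu'>0$ such that $\Lambda_{jl}^2\le\mu$ for all $j$ outside $J_l=\{j:\omega_{jl}\ge\mu'\}$. Let $N_k$ be the set of observed non-descendants of $H_k$. The column $\lambda_k$ vanishes on $N_k$.

*Step 2: counting small entries.* For deterministic $u$, (F2) gives
$$\pi_j(u,t):=\mathbb P(|\Lambda_j\cdot u|\le2t)\le Ct\Big(\sum_lu_l^2\omega_{jl}^2\Big)^{-1/2}. \tag{4}$$
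Fix $t\ge p^{-1/4}$. We claim that, with high probability,
$$\#\{j\in J:|\Lambda_j\cdot u|\le t\}\le\sum_{j\in J}\pi_j(u,t)+o(p) \tag{5}$$
simultaneously for all $|u|\le C$ and all $J$ among $\{1,\dots,p\}$, the $N_k$ and the $J_l$.

Let $g$ equal $1$ on $[-t,t]$, vanish outside $[-2t,2t]$, and be linear in between. Changing $\Gamma_{il}$ changes $\sum_{j\in J}g(\Lambda_j\cdot u)$ by at most $C|u_l|/t$. The squares of these bounds sum to at most $Cp^{3/2}$. By bounded differences, a deviation of $p^{7/8}$ has probability at most $2e^{-cp^{1/4}}$.

Take a union bound over a $p^{-1}$-net, of size $(Cp)^h$. Moving $u$ to the net changes the sum and its mean by $o(p)$. This proves (5).

*Step 3: lower singular values.* Let $|u|=1$ and $u_k=0$. By (A3′)(ii),
$$\sum_{j\in N_k}\ \sum_{l:\,j\in S_l}u_l^2\ge p/M .$$
So at least $p/(2M)$ of the inner sums are at least $1/(2M)$. Since $\omega_{jl}>1/2$ when $j\in S_l$, (4) gives $\pi_j(u,t_0)\le1/2$ for these rows, where $t_0$ is a small constant.

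By (5), at least $p/(5M)$ rows in $N_k$ have $|\Lambda_j\cdot u|>t_0$. Consequently,
$$\sigma_{h-1}(\Lambda_J)\ge c\sqrt p\quad\text{whenever }|N_k\setminus J|\le p/(10M). \tag{6}$$
The same argument, applied to all rows and all unit $u$, gives $\sigma_h(\Lambda)\ge c\sqrt p$. So Lemma A.2 applies.

*Step 4: every axis is found.* Take $\eta_0/r$ large in terms of $\mu$. For any unit $v$, the bound on $\|\Delta\|$ shows that at most $\mu p$ rows have $|\Delta_j\cdot v|>\eta_0/2$.

Let $v_k=R^{-1}e_k/|R^{-1}e_k|$, and let $v$ be a nearest net point. Since $|Y_j|\le C\sqrt h$, we have $Y_j\cdot v=\Delta_j\cdot v_k+O(r)$ for $j\in N_k$. Thus $|N_k\setminus J(v)|\le\mu p$. By (6) and Lemma A.2, $v$ is kept, for a constant $\kappa_0$ that does not depend on $\mu$.

*Step 5: nothing else is found.* Let $v$ be kept, put $u=Rv$, and let $k$ maximise $|u_k|$. Suppose that $|u_{-k}|\ge\theta_0:=\eta_0/(\mu\mu')$. Sort the coordinates by magnitude and assign them alternately to two groups. Each group $I$ then has $|u_I|\ge\theta_0/\sqrt2$.

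For one group, put $x_j=\sum_{l\in I:\,j\in J_l}u_l^2\le|u_I|^2$. By (4),
$$\sum_{l\in I}u_l^2\sum_{j\in J_l}\pi_j(u,2\eta_0)=\sum_jx_j\,\pi_j(u,2\eta_0)\le\frac{Cp\,\eta_0|u_I|}{\mu'} .$$
So some $l\in I$ has $\sum_{j\in J_l}\pi_j(u,2\eta_0)\le C\mu p$.

All but $\mu p$ rows of $J(v)$ have $|\Lambda_j\cdot u|\le2\eta_0$. Hence (5) gives $|J(v)\cap J_l|\le C\mu p$, and therefore $\sum_{j\in J(v)}\Lambda_{jl}^2\le C\mu p$.

The two groups supply two distinct columns with this property. It follows that
$$\sigma_{h-1}(Y_{J(v)})\le C(\sqrt\mu+r)\sqrt p<\kappa_0\sqrt p$$
once $\mu$ is small enough, a contradiction.

Thus $Rv=u_ke_k+O(r)$, with $c\le|u_k|\le C$. The lines through the $v_k$ are separated by a constant angle, so thinning leaves one point for each $k$. Finally, $Y_j\cdot v=u_k\Lambda_{jk}+O(\rho)$. ∎

### A.5 Proofs of Theorems 4.3 and 4.4

Let $Z_j=\{k:\Gamma_{jk}=0\}$.

**Lemma A.5.** *Assume (A1), $h\ge\delta\log p$, and*
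$$|Z_j\setminus Z_i|\ge\delta h\quad\text{for all ordered pairs }(i,j)\text{ of close nodes}. \tag{7}$$
*Given the zero pattern, let the non-zero loadings be independent and bounded by $M$, with densities at most $M^2$. Suppose that $\rho$ is small and every non-zero $|B_{ji}|/\rho$ is large. Then, with high probability, Algorithm 3 turns any accurate $\hat\Lambda$ into a $\hat B$ with graph $G$ and $\max_{i,j}|\hat B_{ji}-B_{ji}|\le C\rho$.*

*Proof. Step 1: accidental zeros are rare.* Divide the row $W_j$ by its largest absolute entry and round it to a candidate $w^j$. Its support is still $\mathrm{fa}(j)$. Since $|\Lambda_{ik}|\le M^2\sqrt p$, rounding changes its inner product with $\lambda_k$ by less than $\rho$. For $\eta$ a sufficiently large multiple of $\rho$, accuracy therefore gives
$$Z_j\subseteq Z(w^j),\qquad\qquad k\in Z(w)\ \Rightarrow\ |w\cdot\lambda_k|\le C\eta .$$

For a candidate $w$, put $a=T^\top w$. Then
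$$w=\sum_ia_iW_i,\qquad w\cdot\lambda_k=\sum_ia_i\Gamma_{ik}.$$
Call $i$ *active* in $w$ if $|a_i|\ge\theta$, where $\theta$ is a large multiple of $\eta$.

Suppose that $i$ is active and $k\notin Z_i$. Conditioning on the other loadings shows that $|w\cdot\lambda_k|\le C\eta$ has probability at most $C\eta/\theta$. These events are independent over $k$. More than $\delta h/3$ of them occur with probability at most $2^h(C\eta/\theta)^{\delta h/3}$.

There are at most $p^{4d+5}$ pairs $(w,i)$, and $h\ge\delta\log p$. For $\theta/\eta$ a large enough constant, with high probability,
$$|Z(w)\setminus Z_i|\le\delta h/3\quad\text{whenever }i\text{ is active in }w. \tag{8}$$
The rest of the proof is deterministic.

*Step 2: every candidate $w$ satisfies $w\rightsquigarrow w^j$ for some $j$.* We have
$$1\le|w|^2=\sum_ia_i\,(W_i\cdot w).$$
At most $(d+1)^2$ terms are non-zero, and both factors in each term are at most $M(d+1)$ in magnitude. So some $j$ has both $|a_j|$ and $|W_j\cdot w|$ at least $c_0=1/\{M(d+1)^3\}$.

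Set $\kappa=c_0/(2M)$. Then $|w\cdot w^j|\ge\kappa$, and $j$ is active because $\theta$ is small. By (8), $w\rightsquigarrow w^j$.

*Step 3: consequences of $w^j\rightsquigarrow w$.* In this case $|Z_j\setminus Z(w)|\le\delta h/3$. If a node $i$ close to $j$ were active in $w$, then (8) would give $|Z_j\setminus Z_i|\le2\delta h/3$, contrary to (7). Only the rows of $j$ and of nodes close to $j$ have non-zero entries in $\mathrm{fa}(j)$. Hence
$$w_v=a_jW_{jv}+O(\theta)\qquad\text{for }v\in\mathrm{fa}(j). \tag{9}$$

As $|w^j\cdot w|\ge\kappa$, this forces $|a_j|\ge c$. So $j$ is active, and (8) gives $w\rightsquigarrow w^j$. By (9) and the lower bound on the edge weights, the support of $w$ contains $\mathrm{fa}(j)$.

*Step 4: the accepted candidates.* Step 3 shows that every $w^j$ is accepted. Conversely, let $w$ be accepted and take $j$ from Step 2. Acceptance gives $w^j\rightsquigarrow w$ and $\|w\|_0\le|\mathrm{fa}(j)|$. By Step 3, the support of $w$ is exactly $\mathrm{fa}(j)$, and $w=a_jW_j+O(\theta)$ with $|a_j|\ge c$.

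Both $\|W\|$ and $\|W^{-1}\|$ are bounded, so the lines through distinct rows of $W$ are separated by a constant angle. Thinning therefore leaves exactly one vector $\hat w^j$ for each $j$. It has support $\mathrm{fa}(j)$, and
$$\hat w^j_i/\hat w^j_j=-B_{ji}+O(\theta)\qquad\text{for each parent }i\text{ of }j. \tag{10}$$

*Step 5: assigning rows to variables.* Any other assignment with non-zero diagonal product differs from the correct one by disjoint directed cycles of $G$. By the lower bound on the weights, each ratio in (10) is at most $(1+1/M)|B_{ji}|$ in magnitude. By (A1), a cycle of length $\ell$ therefore multiplies the absolute product by at most $(1-M^{-2})^\ell<1$.

The correct assignment is thus the unique maximiser, and (10) completes the proof. ∎

*Proof of Theorem 4.3.* For $i\ne j$, the number $|Z_j\setminus Z_i|$ is binomial with parameters $h$ and $1-q_2$. For a small constant $\delta$ and $h\ge(1+\alpha)h_2$,
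$$\mathbb P\big(|Z_j\setminus Z_i|<\delta h\big)\le q_2^{(1-\delta)h}\sum_{t\le\delta h}\binom ht\le p^{-1-\alpha/2}.$$
There are at most $(d+1)^2p$ ordered pairs of close nodes, so (7) holds with high probability. Decreasing $\delta$ if necessary gives $h\ge\delta\log p$. Lemmas A.3 and A.5 now give the graph and the entrywise error bound.

Each row and column of $\hat B-B$ has at most $d$ non-zero entries, so $\|\hat B-B\|\le C\rho$. The bound for $(I-\hat B)^{-1}$ follows from $\|T\|\le M$ and a Neumann series.

The net in Algorithm 1 can be built from $e^{O(h)}$ lattice points. Algorithm 3 compares polynomially many candidates and solves one linear assignment problem. This gives the running time. ∎

*Proof of Theorem 4.4.* Condition (7) holds with $\delta=1/M$, by (A3′)(i). Apply Lemmas A.4 and A.5, and conclude as above. The net has $(C\sqrt h/r)^h=p^{O(h)}$ points. ∎

### A.6 Proof of Theorem 4.5

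Take $s_j=1$ and $H\sim N(0,I)$. Form $\lfloor p/2\rfloor$ disjoint pairs of nodes. On each pair, choose independently and with equal probability between two models, described below. Errors in different pairs are independent.

The two models will give $T\epsilon$ the same law. The law of $X$ is then a function of $\Lambda$, so we may suppose that the procedure is given $\Lambda$ itself. The *overlap* of two probability measures is the total mass of their minimum.

*Case 1.* The two models are $1\to2$ and $2\to1$. The errors are independent, with variance $1$ at the parent and $1-\beta^2$ at the child. In both models, $T\epsilon$ has unit variances and correlation $\beta$.

On this pair, a column of $\Lambda$ is distributed as $(U_1,U_2+\beta U_1)$ or as $(U_1+\beta U_2,U_2)$. The two laws share the mass $(1-\zeta)^2$ at the origin. Their absolutely continuous parts have densities $\zeta^2f(x)f(y-\beta x)$ and $\zeta^2f(x-\beta y)f(y)$. As $\beta\to0$, both converge in $L^1$ to $\zeta^2f(x)f(y)$. The overlap is therefore at least $q_1-o(1)$.

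*Case 2.* The two models are the empty graph and $1\to2$. In each, take $\epsilon=W\xi$ with $\xi$ standard Gaussian, so that $T\epsilon=\xi$.

A column is distributed as $(U_1,U_2)$ or as $(U_1,U_2+\beta U_1)$. The laws agree on the event $U_1=0$, which has mass $1-\zeta$. Their absolutely continuous parts have overlap $\zeta^2-o(1)$. The total overlap is at least $q_2-o(1)$.

*Conclusion.* In Case $i$, fix $\beta$ so small that the overlap $\omega$ satisfies $\omega^{1-\alpha}\ge q_i^{1-\alpha/2}$. The laws of the $h$ independent columns then have overlap at least $\omega^h\ge p^{-1+\alpha/2}$. The Bayes error on each pair is at least half of this.

The pairs are independent, so the probability of deciding all of them correctly is at most
$$\big(1-\tfrac12p^{-1+\alpha/2}\big)^{\lfloor p/2\rfloor}\longrightarrow0 .$$
The worst-case success probability is no larger than this average. ∎
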